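# Optimal Rates for Quantized Distributed Stochastic Optimization under the Restricted Secant Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the round complexity of decentralized stochastic optimization with finite-bit messages when the sum of $n$ smooth local costs satisfies the restricted secant inequality (RSI) with constant $\nu$. On every connected graph, in sufficiently large dimension, reducing the mean squared distance to the solution set from $R^2$ to $\varepsilon$ takes
$$\Theta\Big(\kappa D\log\frac{R^2}{\varepsilon}+\frac{n\sigma^2}{\nu^2\varepsilon}\Big)$$
rounds. Here $D$ is the diameter, $\sigma^2$ is the gradient variance, and the condition number $\kappa$ exceeds an absolute constant. The upper bound uses one bit per coordinate per round and has no quantization term. The lower bound holds for all randomized algorithms, even with unlimited messages. We also sharpen the guarantees of Sarkar et al. (2026) for their unmodified method q-PDGD, and show that it converges exactly under the Polyak–Łojasiewicz (PL) inequality.

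## 1 Introduction

Agents that minimize a sum of private costs over a network usually see noisy gradients and can exchange only a few bits at a time. In learning problems the costs are also nonconvex. RSI is a standard condition that permits nonconvexity and still allows linear convergence.

Sarkar et al. (2026) analyze the quantized primal–dual method q-PDGD in this setting. Their main theorem gives linear convergence to a neighborhood of squared radius $A\Delta^2+B\sigma^2$, where $\Delta$ is the quantizer resolution. They also obtain an $O(1/k)$ rate with decreasing steps. However, their bound needs at least order $\kappa^4\chi^4$ rounds to contract by a constant factor, where $\chi$ is the Laplacian condition number (Appendix B). Their noise terms grow with $\chi$ and $\Delta$, and their analysis presumes that the iterates never leave the quantizer's range.

We replace this guarantee by an optimal one. Our contributions are:

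- **A one-bit method under RSI.** Our method q-Relay contracts by a constant factor every $O(\kappa D)$ rounds, provided $d\gtrsim\log\log n$ or $D\gtrsim\log n$. Its error under decreasing steps has leading term $240\,n\sigma^2/(\nu^2k)$ on every graph and in every dimension $d$. It needs no bound on the iterates and no convexity of the solution set.
- **A matching lower bound on every graph.** In large dimension, neither term can be improved by more than an absolute constant.
- **Sharper guarantees for q-PDGD.** With suitable gains, the original method contracts every $O(\kappa^{5/4}\chi)$ rounds. Under PL it converges exactly at rate $O(1/k)$, where only a neighborhood was known.

The table assumes equal local smoothness constants and omits absolute constants.

| Result | Rounds per constant contraction | Coefficient of $1/k$ |
|---|---|---|
| q-PDGD (Sarkar et al., 2026) | at least $\kappa^4\chi^4$ | grows with $\kappa,\chi,\Delta$ |
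| Compressed PL methods, applied to RSI | $\kappa^2$ times network and compression factors | $\kappa^3n\sigma^2/\nu^2$, up to logarithms |
| q-PDGD (Theorem 4) | $\kappa^{5/4}\chi$ | grows with $\kappa,\chi,\Delta$ |
| q-Relay (Theorems 1 and 2) | $\kappa D$ | $n\sigma^2/\nu^2$ |

On a ring, the contraction time drops from $\kappa^4n^8$ to the optimal $\kappa n$.

## 2 Related Work

The strongest compressed decentralized guarantees we know that cover RSI are proved under PL. They include MoTEF (Islamov et al., 2024) and CED-EF (Alghunaim and Yuan, 2026); Yuan et al. (2022) treat exact communication. An $L$-smooth RSI function satisfies PL with constant $\nu^2/L$ and has quadratic growth with constant $\nu$. These implications give the second row of the table. Primal–dual methods with time-varying gains are analyzed under PL by Yi et al. (2022) and, with compression, by Xie et al. (2026).

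On one machine, Zhang and Yin (2013) obtain linear dependence on $\kappa$ for convex RSI functions. Gorbunov et al. (2022) obtain it without convexity for stochastic extragradient when the solution is unique, so we claim no novelty for that dependence on a single machine. Guille-Escuret et al. (2022) show that $\kappa^2$ is optimal when smoothness is weakened to an upper error bound.

Known network lower bounds scale as $\sqrt\kappa D$ under strong convexity (Scaman et al., 2017), or concern the larger PL class (Bai et al., 2024). Our hard instance borrows the gated chain of Carmon et al. (2020), the geometric scaling of Yue et al. (2023), and the odd–even splitting of Arjevani and Shamir (2015). Its new feature is a radial design that satisfies RSI globally.

Our algorithm also has familiar ingredients:

- norm-scaled random rounding (Alistarh et al., 2017);
- error feedback (Seide et al., 2014) and gradient differences (Mishchenko et al., 2019);
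- zooming quantizers (Brockett and Liberzon, 2000);
- tree aggregation (Scaman et al., 2017; Vogels et al., 2021; Tyurin, 2026);
- batches matched to latency (Dekel et al., 2012) and two-phase step-sizes (Stich, 2019).

Multi-hop requantization is studied in practice by Han et al. (2026). Our analysis shows how to do it in $O(D)$ rounds of fixed-length messages, without bias or overflow, under only a second-moment bound on the noise.

## 3 Notations & Preliminaries

Norms are Euclidean and $a_+=\max\{a,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For $f$ with minimum $f^*$ and nonempty minimizer set $X^*$, let $\operatorname{dist}(x)$ be the distance from $x$ to $X^*$.

**Definition 1.** $f$ satisfies RSI with constant $\nu>0$ if every $x$ has a nearest point $x_p\in X^*$ with $\langle\nabla f(x),x-x_p\rangle\ge\nu\|x-x_p\|^2$.

**Definition 2.** $f$ satisfies PL with constant $\nu>0$ if $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$ for all $x$.

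**Definition 3.** For a connected undirected weighted graph, $D$ is the diameter in hops and $\mathcal L$ is the Laplacian. Its extreme positive eigenvalues are $\lambda_2\le\lambda_n$, and $\chi=\lambda_n/\lambda_2$.

## 4 Problem Setup and the q-Relay Algorithm

Each of $n\ge2$ agents holds a cost $f_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $f=\sum_if_i$.

**Network Model.** The agents form a known connected undirected graph. In each round, every agent makes at most one gradient query and then broadcasts $d$ bits to its neighbors. This is the channel of Sarkar et al. (2026) at its lowest rate, since their quantizer transmits its own grid points exactly.

**Random Quantization Model.** Fix an integer $I\ge0$. Given $U>0$ and $\|m\|\le U$, let $a$ be the smallest of $U,U/2,\dots,2^{-I}U$ that is at least $\|m\|$. Round each coordinate of $m$, independently and without bias, to an adjacent point of the grid $\frac{a}{16\sqrt d}\mathbb Z$. Call the result $\mathcal C(m;U)$.

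**Lemma 1.** *The error $e=\mathcal C(m;U)-m$ has mean zero, and surely*
$$\|e\|\le \frac U{16},\qquad \|e\|^2\le\frac{\|m\|^2}{64}+\frac{4^{-I}U^2}{256}.$$
*The vector $\mathcal C(m;U)$ can be sent to a receiver who knows $U$ in $p=19+\lceil\log_2(I+1)/d\rceil$ rounds.*

### 4.1 Assumptions

**Assumption 1.** Each $f_i$ is $L_i$-smooth, $\sum_iL_i\le L$, and $X^*\neq\emptyset$.

**Assumption 2.** $f$ satisfies RSI with constant $\nu\le L$. We write $\kappa=L/\nu$.

**Assumption 3.** A query of agent $i$ at $x$ returns $\nabla f_i(x)+\zeta_i$. Given the past, $\mathbb E\zeta_i=0$ and $\mathbb E\|\zeta_i\|^2\le\sigma^2$.

**Assumption 4.** Given the past, the noises of different agents in a round are independent.

Let $R>0$ satisfy
$$\operatorname{dist}(0)\le R,\qquad \sum_i\|\nabla f_i(0)\|\le LR.\tag{1}$$
Every instance has such an $R$. We write $\mathcal F(L,\nu,R,\sigma)$ for the instances satisfying Assumptions 1–4 and (1).

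Sarkar et al. also require that $X^*$ be convex and that each local gradient be constant on $X^*$. We need neither. They do not state Assumption 4, which serves only to give the speedup in $n$. Without it, Theorems 1 and 2 hold with $n\sigma^2$ in place of $\sigma^2$.

### 4.2 The q-Relay Algorithm

Fix a rooted breadth-first spanning tree. Agent $i$ has depth $\ell(i)\le D$, and its subtree has $n_i$ vertices. Let $I_0=\lceil\log_2n\rceil$, choose $I\in\{0,\dots,I_0\}$, and set
$$H=2D+4+I_0-I,\quad B=pH,\quad \Lambda=5B,\quad \sigma_B^2=\frac{n\sigma^2}{B},\quad w_{\ell,j}=4^{D-\ell}2^{-j}.$$
Taking the better of $I=I_0$ and $I=0$ gives
$$\Lambda=O\Big(\min\Big\{D+\frac{D\log\log (4n)}{d},\ D+\log n\Big\}\Big).\tag{2}$$
In particular, $\Lambda\le600D$ once $d\ge\log_2(I_0+1)$. On bounded-degree graphs, $\Lambda=O(D)$ in every dimension.

All agents keep identical copies of an iterate $x_t$, a direction $s$ and a scale $r_t$. Agent $i$ also keeps a private buffer $m_i$. Initially $x_0=s=m_i=g_{i,-1}=0$ and $r_{-1}^2=L^2R^2+\sigma_B^2$.

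> **q-Relay, epoch $t=0,1,\dots$**
>
> 1. **Sample.** Agent $i$ averages $B$ queries at $x_t$ into $g_{i,t}$ and adds $g_{i,t}-g_{i,t-1}$ to $m_i$.
> 2. **Rescale.** Test $r=r_{t-1}/2,\ r_{t-1},\ 2r_{t-1},\dots$ until $\max_i\|m_i\|\le r$. Call the accepted value $r_t$.
> 3. **Relay.** In each pass $j=0,\dots,H-1$, all agents simultaneously send $q_i=\mathcal C(m_i;\,n_ir_tw_{\ell(i),j})$ and set
> $$m_i\leftarrow m_i-q_i+\sum_{c\text{ child of }i}q_c .$$
> The root's packets are forwarded unchanged down the tree, and every agent adds them to $s$.
> 4. **Update.** With $s_t$ the current value of $s$, set $x_{t+1}=x_t-h_ts_t$.

Step 1 takes $B$ rounds. Each test takes $2D$ rounds, since one bit travels up the tree and back. Step 3 takes at most $H+D$ slots of $2p$ rounds, half for an agent's own packet and half for forwarding. This is at most $3B$ rounds.

The number of tests is random, so we specify the output at a fixed time. After $k$ rounds, with $t=\lfloor k/\Lambda\rfloor$, every agent reports $\hat x(k)=x_t$ if $x_t$ has been computed, and $\hat x(k)=0$ otherwise.

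**Remark 1.** The agents always agree exactly. The buffers record what has not yet been delivered: at the end of epoch $t$,
$$s_t+\sum_im_i=\sum_ig_{i,t}.\tag{3}$$

## 5 Key Results and Convergence Analysis

We start with a constant step-size.

**Theorem 1.** *On $\mathcal F(L,\nu,R,\sigma)$, q-Relay with $h_t=h\in(0,1/(4L)]$ satisfies, for all $k\ge0$,*
$$\mathbb E\operatorname{dist}(\hat x(k))^2\le4R^2(1-\nu h)^{\lfloor k/\Lambda\rfloor}+\frac{60\,h\,n\sigma^2}{\nu\Lambda}.$$

Quantization leaves no residual: when $\sigma=0$, one-bit messages give linear convergence to $X^*$. Decreasing steps remove the remaining term.

**Theorem 2.** *Fix an integer $t_0\ge0$ and let $h_t=\dfrac{2}{\nu(8\kappa+(t-t_0)_+)}$. On $\mathcal F(L,\nu,R,\sigma)$, q-Relay satisfies, for all $k\ge\max\{1,2t_0\Lambda\}$,*
$$\mathbb E\operatorname{dist}(\hat x(k))^2\le4R^2e^{-t_0/(4\kappa)}\min\Big\{1,\frac{16\kappa\Lambda}{k}\Big\}^2+\frac{240\,n\sigma^2}{\nu^2k}.$$

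In terms of the RSI constant $\mu=\nu/n$ of the average cost, the last term is $240\sigma^2/(\mu^2nk)$. This is the order achieved by one machine holding all $nk$ samples.

In the next result, an algorithm may use shared randomness, query arbitrary points, and send messages of unlimited length. It is restricted only to one query per agent and one hop of communication per round.

**Theorem 3.** *There is an absolute constant $\kappa_0$ with the following property. Fix a connected graph, $\kappa\ge\kappa_0$ and $K\ge1$, and let $d$ be sufficiently large in terms of $n,\kappa,K$. For every algorithm and every agent, the output $\hat x$ after $K$ rounds satisfies*
$$\sup_{\mathcal F(L,\nu,R,\sigma)}\mathbb E\operatorname{dist}(\hat x)^2\ge\max\Big\{\frac{R^2}{30}e^{-\kappa_0K/(\kappa D)},\ \frac18\min\Big\{R^2,\frac{n\sigma^2}{\nu^2K}\Big\}\Big\}.$$
*If two sets of at least $n/4$ vertices lie at distance $D'\ge1$, then the bound with $D'$ in place of $D$ holds even over instances with all $L_i\le L/n$.*

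**Corollary 1.** *Let $\kappa\ge\kappa_0$ and $\varepsilon\le R^2/900$. On every connected graph and for all sufficiently large $d$, the minimax number of rounds needed for $\mathbb E\operatorname{dist}(\hat x)^2\le\varepsilon$ is*
$$\Theta\Big(\kappa D\log\frac{R^2}\varepsilon+\frac{n\sigma^2}{\nu^2\varepsilon}\Big).$$
*The constants are absolute, and the order is the same for one-bit and for unlimited messages.*

*Proof.* For the upper bound, use Theorem 2 with $t_0=\lceil4\kappa\ln(8R^2/\varepsilon)\rceil$ and $\Lambda\le600D$. For the lower bound, use Theorem 3 and $\ln\frac{R^2}{30\varepsilon}\ge\frac12\ln\frac{R^2}\varepsilon$. ∎

**Remark 2 (Network scaling).** Sarkar et al. measure smoothness by $L_f=\max_iL_i$, which corresponds to $L=nL_f$. The last part of Theorem 3 gives optimality in that parametrization on rings, paths and two-dimensional grids. We do not claim it on expanders with equal $L_i$, where the next theorem can give faster contraction.

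We now turn to q-PDGD, which needs no tree. Let $\mathbf L=\mathcal L\otimes I_d$ and $F(\mathbf x)=\sum_if_i(x_i)$. Starting from $\mathbf v(0)=0$, the method is
$$\begin{aligned}\mathbf x^+&=\mathbf x-h_k\big(\alpha\mathbf L(\mathbf x+\boldsymbol\epsilon)+\beta\mathbf v+\nabla F(\mathbf x)+\boldsymbol\zeta\big),\\ \mathbf v^+&=\mathbf v+h_k\beta\,\mathbf L(\mathbf x+\boldsymbol\epsilon).\end{aligned}$$
As in Sarkar et al., we assume for this method that each quantization error $\epsilon_i$ has conditional mean zero and conditional second moment at most $d\Delta^2/4$.

Let $\bar x$ be the network average, let $\mu=\nu/n\le L_f$, and put $\kappa_f=L_f/\mu$. Define
$$\mathcal E_k=\mathbb E\Big[E(\bar x(k))+\frac1n\sum_i\|x_i(k)-\bar x(k)\|^2\Big].$$
Under RSI, take $E=\operatorname{dist}^2$ and $\hat\kappa=\kappa_f$. Under PL, take $E=2(f-f^*)/(nL_f)$ and $\hat\kappa=1$.

**Theorem 4.** *Let Assumptions 1 and 3 hold, and let $f$ satisfy RSI or PL with constant $\nu$. Choose $\omega\ge10\hat\kappa^{1/4}L_f$, $\alpha=2\omega/\lambda_2$ and $\beta=\sqrt{\alpha\omega}$. Put*
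$$c=\max\{2,\,20\hat\kappa L_f/\omega\},\qquad \mathcal N=c\,(\sigma^2+\omega^2\chi^2d\Delta^2).$$
*With $V_0$ the initial value of the Lyapunov function in Appendix A.5, q-PDGD satisfies:*

1. *If $h_k=h\le1/(6\omega\chi)$, then $\mathcal E_k\le(1-\mu h/2)^kV_0+20h\mathcal N/\mu$.*
2. *If $h_k=\dfrac4{\mu(k+k_0)}$ with $k_0=24\omega\chi/\mu$, then $\mathcal E_k\le\dfrac{k_0^2V_0}{(k+k_0)^2}+\dfrac{80\,\mathcal N}{\mu^2(k+k_0)}$.*

### 5.1 Proof Sketches of Key Results

*Theorems 1 and 2.* Each pass moves the buffers one level up and leaves behind a small centered error. After $D+1$ passes the buffers have mean zero, and after $H$ passes their variance is small. We measure them in a norm that adds gradient changes linearly and independent noises quadratically, which avoids a loss in $n$. The number of scale tests telescopes, so the method falls behind schedule only with exponentially small probability.

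*Theorem 3.* The minimizer consists of hidden blocks. Block $j+1$ is visible only to a query that has located block $j$, and consecutive blocks are held $D$ hops apart. The first incorrect block supplies the RSI inequality for the whole tail.

*Theorem 4.* A change of variables makes the disagreement dynamics a Euclidean contraction. We compare the dual variable with gradients at a moving average of $\bar x$. This makes every noise term $O(h^2)$, whereas the earlier PL proof had a term of order $h$.

## 6 Conclusion

Under RSI and in large dimension, one bit per coordinate achieves the round complexity of exact communication on every connected graph. Three questions remain open: the optimal complexity in small dimension, the optimal contraction on expanders with equal smoothness constants, and the tightness of the exponent $5/4$ for q-PDGD. Our constants are not optimized, and we report no experiments.

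## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 1 and Two Elementary Inequalities

*Proof of Lemma 1.* Each coordinate moves by at most one grid step, so $\|e\|\le a/16$. Both bounds follow from $a\le U$ and $a\le\max\{2\|m\|,2^{-I}U\}$.

The absolute values of the integer grid coordinates sum to at most $16\sqrt d\,\|m\|_1/a+d\le17d$. Writing each in unary, with a sign and a terminator, takes at most $19d$ bits. Specifying $a$ takes $\lceil\log_2(I+1)\rceil$ more. ∎

**Lemma 2.** *Let $f$ be $L$-smooth and $W=\operatorname{dist}^2+\frac2L(f-f^*)$. Then $\operatorname{dist}^2\le W\le2\operatorname{dist}^2$. For every vector $s$, every $h>0$ and every nearest minimizer $x_p$ of $x$,*
$$W(x-hs)\le W(x)-2h\big\langle s,\ x-x_p+\nabla f(x)/L\big\rangle+2h^2\|s\|^2.$$

*Proof.* Smoothness at $x_p$ gives $f-f^*\le\frac L2\operatorname{dist}^2$. For the second claim, add $\operatorname{dist}(x-hs)^2\le\|x-hs-x_p\|^2$ to $2/L$ times the descent inequality. ∎

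**Lemma 3.** *Suppose $\tau_t\ge2$, $\tau_{t+1}\le\tau_t+1$, $V_0\le\bar V+C/\tau_0$ with $C\ge0$, and $V_{t+1}\le(1-2/\tau_t)V_t+C/\tau_t^2$. Then*
$$V_t\le\bar V\prod_{j<t}(1-2/\tau_j)+C/\tau_t .$$
*Moreover, $1-2/\tau_j\le(\tau_j/\tau_{j+1})^2$.*

*Proof.* Induct using $(\tau-1)/\tau^2\le1/(\tau+1)$. The last claim follows from $(1-\frac1{\tau+1})^2\ge1-\frac2\tau$. ∎

### A.2 Analysis of the Relay Step

For a family $y=(y_i)$ of random vectors, define
$$\|y\|_\star^2=\max\sum_{A\in\mathcal A}\mathbb E\Big\|\sum_{i\in A}y_i\Big\|^2,$$
where the maximum is over collections $\mathcal A$ of disjoint sets of agents. As a maximum of seminorms, $\|\cdot\|_\star$ obeys the triangle inequality. The definition also gives
$$\max\Big\{\mathbb E\Big\|\sum_iy_i\Big\|^2,\ \sum_i\mathbb E\|y_i\|^2\Big\}\le\|y\|_\star^2\le\mathbb E\Big(\sum_i\|y_i\|\Big)^2.\tag{4}$$

The batch errors $\xi_{i,t}=g_{i,t}-\nabla f_i(x_t)$ are centered and uncorrelated across agents, with second moments at most $\sigma^2/B$. Hence $\|\xi_t\|_\star\le\sigma_B$. This is the only use of Assumption 4. Without it, (4) gives $\|\xi_t\|_\star\le\sqrt n\,\sigma_B$.

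Let $a_t=\|m\|_\star^2$ after Step 1 of epoch $t$, and let $z_t=a_t+\mathbb Er_t^2$.

**Lemma 4.** *Every input to $\mathcal C$ lies within its stated range. The buffers $m^{\rm end}$ at the end of epoch $t$ have mean zero given the history through Step 2, and $\|m^{\rm end}\|_\star^2\le z_t/144$.*

*Proof.* With $e_i=q_i-m_i$, one pass is
$$m_i^+=-e_i+\sum_{c\text{ child of }i}(m_c+e_c).\tag{5}$$

*Range.* Put $U_{i,j}=n_ir_tw_{\ell(i),j}$. Step 2 ensures $\|m_i\|\le U_{i,0}$. The children of $i$ satisfy $\sum_cU_{c,j}\le U_{i,j}/4$. If all inputs are in range in pass $j$, Lemma 1 gives
$$\|m_i^+\|\le\Big(\frac1{16}+\frac{17}{64}\Big)U_{i,j}\le U_{i,j+1}.$$

*Mean.* By (5), the conditional means obey $\mathbb Em_i^+=\sum_c\mathbb Em_c$. They all vanish after $D+1\le H$ passes.

*Variance.* Let $N_{\ell,j}$ be the squared $\star$-norm of the buffers at depth $\ell$ after $j$ passes, with value zero for an empty level. Take a set $A$ at depth $\ell$, and let $A'$ be its set of children. Given the past, the rounding errors of a pass are independent and centered. Therefore
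$$\mathbb E\Big\|\sum_{A}m_i^+\Big\|^2=\mathbb E\Big\|\sum_{A'}m_c\Big\|^2+\sum_{A\cup A'}\mathbb E\|e_i\|^2 .$$

Disjoint sets have disjoint sets of children. On each level, $\sum n_i^2\le n^2\le4^{I_0}$. With $M=4^{I_0-I}z_t$, Lemma 1 and (4) give
$$N_{\ell,j+1}\le\frac{65}{64}N_{\ell+1,j}+\frac1{64}N_{\ell,j}+\frac M{256}\big(w_{\ell,j}^2+w_{\ell+1,j}^2\big).$$

We claim that $N_{\ell,j}\le Mw_{\ell,j}^2$. This holds for $j=0$, and it is preserved because $\frac{65}{1024}+\frac1{64}+\frac{17}{4096}<\frac14$. Summing over levels,
$$\|m^{\rm end}\|_\star\le\sqrt M\sum_{\ell\ge0}w_{\ell,H}\le\tfrac43\,4^D2^{-H}\sqrt M=\sqrt{z_t}/12.\qquad∎$$

### A.3 Proof of Theorems 1 and 2

Both schedules are nonincreasing and satisfy $h_t\le1/(4L)$. Write $\gamma_t=\mathbb E\|\nabla f(x_t)\|^2$.

**The direction.** By (3), $s_t=\nabla f(x_t)+\sum_i\xi_{i,t}-\sum_im_i^{\rm end}$. By Lemma 4, $s_t$ has conditional mean $\nabla f(x_t)$ at the start of the epoch, and the three terms are orthogonal in mean square. Thus
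$$\mathbb E\|s_t\|^2\le\gamma_t+\sigma_B^2+z_t/144.\tag{6}$$

**The buffers.** After Step 1 of the next epoch, buffer $i$ equals
$$m_i^{\rm end}+\nabla f_i(x_{t+1})-\nabla f_i(x_t)+\xi_{i,t+1}-\xi_{i,t}.$$
The norms of the gradient differences sum to at most $Lh_t\|s_t\|\le\|s_t\|/4$. The triangle inequality and (4) give
$$a_{t+1}\le\frac{z_t}{48}+\frac3{16}\mathbb E\|s_t\|^2+12\sigma_B^2 .$$

In Step 2, either $r_t=r_{t-1}/2$ or $r_t<2\max_i\|m_i\|$. Hence $\mathbb Er_t^2\le\frac14\mathbb Er_{t-1}^2+4a_t$, and so $z_{t+1}\le z_t/4+5a_{t+1}$. Also $a_0\le(LR+\sigma_B)^2\le2r_{-1}^2$ by (1). Using (6),
$$z_{t+1}\le\frac{z_t}2+\gamma_t+61\sigma_B^2,\qquad z_0\le11r_{-1}^2.\tag{7}$$

**The Lyapunov function.** Lemma 2 and RSI give
$$\mathbb EW(x_{t+1})\le(1-\nu h_t)\mathbb EW(x_t)-\frac{2h_t}L\gamma_t+2h_t^2\,\mathbb E\|s_t\|^2 .$$
Let $V_t=\mathbb EW(x_t)+h_t^2z_t/18$. Substitute (6) and (7), and use $h_{t+1}\le h_t$. The resulting coefficients are as follows:

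- for $\gamma_t$, it is $-2h_t/L+\frac{37}{18}h_t^2\le0$;
- for $z_t$, it is $\frac34\cdot\frac{h_t^2}{18}\le(1-\nu h_t)\frac{h_t^2}{18}$;
- for $\sigma_B^2$, it is $(2+\frac{61}{18})h_t^2\le6h_t^2$.

Consequently,
$$V_{t+1}\le(1-\nu h_t)V_t+6h_t^2\sigma_B^2,\qquad V_0\le3R^2+h_0^2\sigma_B^2.\tag{8}$$
Apply Lemma 3 with $\tau_t=2/(\nu h_t)$ and $C=24\sigma_B^2/\nu^2$. With $P_t=\prod_{j<t}(1-\nu h_j)$,
$$V_t\le3R^2P_t+12h_t\sigma_B^2/\nu.\tag{9}$$

**The running time.** By (8), $\gamma_t\le L^2V_t\le3L^2R^2+(1+6t)\sigma_B^2/16$. Hence $\gamma_t+61\sigma_B^2\le(62+t)r_{-1}^2$, and induction in (7) gives $z_t\le128(t+1)r_{-1}^2$.

Epoch $j$ performs $2+\log_2(r_j/r_{j-1})$ tests. The first $t\ge1$ epochs therefore perform $2t+\log_2(r_{t-1}/r_{-1})$ tests. By Markov's inequality, this exceeds $7t$ with probability at most
$$\frac{\mathbb Er_{t-1}^2}{4^{5t}r_{-1}^2}\le\frac{128\,t}{1024^t}\le2^{-t}.$$
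Otherwise, these epochs take at most $t(4B+14D)\le t\Lambda$ rounds.

**Conclusion.** Let $t=\lfloor k/\Lambda\rfloor$. The fallback output $0$ contributes at most $2^{-t}R^2\le P_tR^2$. Since $\sigma_B^2=5n\sigma^2/\Lambda$, (9) yields
$$\mathbb E\operatorname{dist}(\hat x(k))^2\le4R^2P_t+\frac{60\,h_t\,n\sigma^2}{\nu\Lambda}.$$
This proves Theorem 1.

In Theorem 2 we have $t\ge2t_0$, so $\tau_t=8\kappa+t-t_0\ge\max\{8\kappa,k/(2\Lambda)\}$. The last claim of Lemma 3 gives $P_t\le e^{-t_0/(4\kappa)}(8\kappa/\tau_t)^2$. Substituting this and $h_t=2/(\nu\tau_t)$ finishes the proof. ∎

### A.4 Proof of Theorem 3

Let $A_0,A_1$ be two single vertices at distance $D'=D$, or the two sets in the last part of the theorem.

**The construction.** Let $M=\kappa/\kappa_0\ge1$, with $\kappa_0$ fixed below. Put
$$q=\frac M{M+1},\quad a_j^2=\frac{R^2q^j}M,\quad J=\lceil K/D'\rceil,\quad T=J+\lceil M\rceil,\quad P=4(nK+1)T.$$
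Then $\sum_{j\ge1}a_j^2=R^2$ and $\sum_{l>j}a_l^2=Ma_j^2$.

For $d\ge PT$, split $x$ into blocks $x^{(1)},\dots,x^{(T)}$, each of dimension at least $P$. Draw $\theta_j$ independently and uniformly from the first $P$ standard basis vectors of block $j$. Define
$$y_j=x^{(j)}/a_j,\qquad\rho_j=\|y_j-\theta_j\|,\qquad\rho_0=0.$$
Fix a smooth nonincreasing $\psi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Set
$$\Phi_j(x)=a_j^2\Big[(\|y_j\|-2)_+^2-\psi(\rho_{j-1})\,e^{-\rho_j^2/72}\Big].$$
We call the second term the *gate*.

**Smoothness.** The first term of $\Phi_j$ is the squared distance from $x^{(j)}$ to a ball, so it is $2$-smooth. The map $(u',u)\mapsto\psi(\|u'\|)e^{-\|u\|^2/72}$ has Hessian bounded independently of the dimension, and $a_j\le a_{j-1}$. Hence each $\Phi_j$ is $L_0$-smooth for an absolute constant $L_0\ge1$. Terms of equal parity involve disjoint blocks, so their sum is $L_0$-smooth too.

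Let $\lambda=L/(4L_0)$. For $b\in\{0,1\}$, give each agent in $A_b$ the cost
$$f_i=\frac{\lambda}{|A_b|}\sum_{j\equiv b\ (\mathrm{mod}\ 2)}\Phi_j,$$
and give all other agents the zero cost. Then $\sum_iL_i\le L$, and $L_i\le L/n$ when $|A_b|\ge n/4$. All gradients are returned exactly.

**RSI.** Let $x^*=(a_j\theta_j)_j$. Differentiating $\Phi_j(x^*+u(x-x^*))$ at $u=1$ gives
$$\frac{\langle\nabla\Phi_j(x),x-x^*\rangle}{a_j^2}\ge2(\|y_j\|-2)_+(\|y_j\|-1)+\psi(\rho_{j-1})\frac{\rho_j^2}{36}e^{-\rho_j^2/72}.\tag{10}$$
Here we used $\langle y_j,y_j-\theta_j\rangle\ge\|y_j\|(\|y_j\|-1)$ and dropped the nonnegative term containing $-\psi'$. Both remaining terms are nonnegative.

Call $j$ *good* if $\rho_j\ge6$ or $\rho_{j-1}\le\frac14$. If $\rho_j\ge6$, the first term of (10) is at least $2(\rho_j-3)(\rho_j-2)\ge\rho_j^2/2$. If $\rho_j<6$ and $\rho_{j-1}\le\frac14$, the second is at least $\rho_j^2/60$.

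If some index is not good, let $j_0$ be the first index with $\rho_{j_0}>\frac14$. All indices up to and including $j_0$ are good, so
$$\sum_{j\text{ not good}}a_j^2\rho_j^2\le36\sum_{j>j_0}a_j^2\le36Ma_{j_0}^2\le576M\,a_{j_0}^2\rho_{j_0}^2 .$$
In all cases, $\|x-x^*\|^2\le577M\sum_{j\text{ good}}a_j^2\rho_j^2$. Choosing $\kappa_0=4\cdot60\cdot577\,L_0$, we obtain
$$\langle\nabla f(x),x-x^*\rangle\ge\frac{\lambda\|x-x^*\|^2}{60\cdot577M}=\nu\|x-x^*\|^2 .$$
Integrating along rays shows that $X^*=\{x^*\}$, so RSI holds.

Finally, $\|x^*\|\le R$. At $x=0$, only $\Phi_1$ has a nonzero gradient, and its norm is at most $a_1\le R$. Thus (1) holds.

**Information flow.** Say that $x$ *hits* $j$ if $\rho_j<\frac12$. The candidates for $\theta_j$ are $\sqrt2$ apart, so a point independent of $\theta_j$ hits $j$ with probability at most $1/P$. If $x$ does not hit $j$, the gate of $\Phi_{j+1}$ and its gradient vanish at $x$.

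Let $k_j=1+(j-1)D'$. Consider a *censored* run with the same randomness, in which the oracle omits the gate of $\Phi_j$ in all rounds before $k_j$. In this run, $\theta_j$ enters the oracle in only two ways:

- through $\Phi_j$, at its holders, from round $k_j$ onward;
- through $\Phi_{j+1}$, from round $k_{j+1}$ onward.

The holders of $\Phi_{j+1}$ are at least $D'$ hops from those of $\Phi_j$. Their queries before round $k_{j+1}=k_j+D'$ are therefore functions of the algorithm's randomness and $(\theta_l)_{l\ne j}$ alone. Each such query hits $j$ with probability at most $1/P$. For $j>J$ we have $k_j>K$, so the censored output is also independent of $\theta_j$.

By a union bound, with probability at least $1-(nK+1)T/P=\frac34$, none of these queries hits its index $j$ and the output hits no $j>J$. On this event every censored answer equals the true answer, so the two runs coincide by induction on the round. Then
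$$\|\hat x-x^*\|^2\ge\frac14\sum_{j=J+1}^Ta_j^2=\frac{R^2}4q^J\big(1-q^{\lceil M\rceil}\big)\ge\frac{R^2}{8}\,e^{-1-K/(D'M)} .$$
We used $q^M\le\frac12$ and $q\ge e^{-1/M}$. Since $\frac3{32e}>\frac1{30}$, some fixed choice of $\theta$ gives the first bound.

**The noise term.** This is the standard two-point argument. For $\sigma>0$, let $\delta^2=\frac14\min\{R^2,n\sigma^2/(\nu^2K)\}$. Consider the two instances $f_i(x)=\frac\nu{2n}\|x\mp\delta e_1\|^2$, with independent $N(0,\sigma^2)$ noise along the first basis vector $e_1$. Both lie in the class and have $L_i\le L/n$.

By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $nK(2\nu\delta/n)^2/(2\sigma^2)\le\frac12$. Pinsker's inequality bounds their total variation distance by $\frac12$. Since $\|x-\delta e_1\|^2+\|x+\delta e_1\|^2\ge2\delta^2$, the average of the two risks is at least $\delta^2/2$. ∎

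### A.5 Proof of Theorem 4

Write $h=h_k$. Both schedules satisfy $h\le1/(6\omega\chi)=1/(3\alpha\lambda_n)$. Let $\Pi$ be the orthogonal projection onto stacked vectors whose blocks sum to zero. Then $\Pi\mathbf v=\mathbf v$ at all times.

Define a moving average by $\tilde x(0)=\bar x(0)$ and $\tilde x^+=\tilde x+h\omega(\bar x-\tilde x)$. Put
$$u=\bar x-\tilde x,\quad \mathbf y=\Pi\mathbf x,\quad \mathbf y'=\mathbf y+\frac{\beta\mathbf v+\Pi\nabla F(\mathbf 1\otimes\tilde x)}\omega,\quad \mathbf z=(\mathbf y,\mathbf y').$$
Let $Z=\mathbb E\|\mathbf z\|^2/n$ and $Y=\mathbb E\|u\|^2$.

**Disagreement.** Since $\beta^2=\alpha\omega$, the iteration becomes
$$\begin{aligned}\mathbf y^+&=\mathbf y-h\big[(\alpha\mathbf L-\omega)\mathbf y+\omega\mathbf y'+\boldsymbol\delta+\Pi\boldsymbol\zeta+\alpha\mathbf L\boldsymbol\epsilon\big],\\ (\mathbf y')^+&=\mathbf y'-h\big[\omega\mathbf y'-\omega\mathbf y+\boldsymbol\delta+\Pi\boldsymbol\zeta\big]+\boldsymbol\pi,\end{aligned}$$
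where
$$\boldsymbol\delta=\Pi\big(\nabla F(\mathbf x)-\nabla F(\mathbf 1\otimes\tilde x)\big),\qquad \boldsymbol\pi=\tfrac1\omega\Pi\big(\nabla F(\mathbf 1\otimes\tilde x^+)-\nabla F(\mathbf 1\otimes\tilde x)\big).$$
Both are determined by the past. They satisfy $\|\boldsymbol\delta\|\le L_f(\|\mathbf y\|+\sqrt n\|u\|)$ and $\|\boldsymbol\pi\|\le hL_f\sqrt n\|u\|$.

The linear part is $\mathbf z-hS\mathbf z$. Here $S$ is the sum of $\operatorname{diag}(\alpha\mathbf L-\omega,\omega)$, whose spectrum on the range of $\Pi$ lies in $[\omega,\alpha\lambda_n]$, and a skew-symmetric matrix of norm $\omega$. Therefore
$$\langle\mathbf z,S\mathbf z\rangle\ge\omega\|\mathbf z\|^2,\qquad\|S\mathbf z\|^2\le(2\alpha\lambda_n+2\omega)\langle\mathbf z,S\mathbf z\rangle\le3\alpha\lambda_n\langle\mathbf z,S\mathbf z\rangle .$$
It follows that $\|\mathbf z-hS\mathbf z\|\le(1-h\omega/2)\|\mathbf z\|$.

As $\omega\ge10L_f$, the conditional mean of $\mathbf z^+$ has norm at most $(1-h\omega/4)\|\mathbf z\|+\frac52hL_f\sqrt n\|u\|$. Squaring by convexity and adding the variance,
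$$Z^+\le\Big(1-\frac{h\omega}4\Big)Z+\frac{25hL_f^2}\omega Y+h^2\big(3\sigma^2+2\omega^2\chi^2d\Delta^2\big).\tag{11}$$

**Average.** Let $\bar f=f/n$ and $\bar g=\frac1n\sum_i\nabla f_i(x_i)$. Put $\Gamma=\mathbb E\|\bar g\|^2$ and $\gamma=\mathbb E\|\nabla\bar f(\bar x)\|^2$. The error $e=\bar g-\nabla\bar f(\bar x)$ satisfies $\mathbb E\|e\|^2\le L_f^2Z$, so $\Gamma\le2\gamma+2L_f^2Z$.

We have $\bar x^+=\bar x-h(\bar g+\bar\zeta)$ with $\mathbb E\|\bar\zeta\|^2\le\sigma^2$, and $u^+=(1-h\omega)u-h(\bar g+\bar\zeta)$. Hence
$$Y^+\le(1-h\omega)Y+\frac h\omega\Gamma+h^2\sigma^2.\tag{12}$$

Under RSI, let $W$ be the function of Lemma 2 for $\bar f$ and $L_f$, evaluated at $\bar x$. Under PL, let $W=E(\bar x)$. In both cases,
$$\mathbb EW^+\le\Big(1-\frac{h\mu}2\Big)\mathbb EW-\frac{h\gamma}{2L_f}+2h\hat\kappa L_fZ+2h^2(\Gamma+\sigma^2).\tag{13}$$
Under RSI, this follows from Lemma 2 and the inequalities
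$$2\|e\|\operatorname{dist}(\bar x)\le\mu\operatorname{dist}(\bar x)^2+\|e\|^2/\mu,\qquad 2\langle\bar g,\nabla\bar f\rangle\ge\|\nabla\bar f\|^2-\|e\|^2 .$$
Under PL, it follows from the descent inequality, the second of these bounds, and $\gamma\ge\mu L_f\,\mathbb EW$.

**Combination.** Let $c'=50cL_f^2/\omega^2\le c/2$ and $V=\mathbb EW+cZ+c'Y$, so that $\mathcal E_k\le V_k$. Add (13), $c$ times (11), and $c'$ times (12).

Since $\omega\ge10\hat\kappa^{1/4}L_f$, the coefficient of $\Gamma$ is
$$2h^2+\frac{50\,c\,hL_f^2}{\omega^3}\le\frac h{L_f}\Big(\frac1{30}+\frac1{10}\Big)\le\frac h{4L_f}.$$
The $\Gamma$ term is thus absorbed by $-h\gamma/(2L_f)$, at the cost of $hL_fZ/2$. The coefficient of $Z$ is then at most
$$c\Big(1-\frac{h\omega}4\Big)+\frac52h\hat\kappa L_f\le c\Big(1-\frac{h\omega}8\Big),$$
and the coefficient of $Y$ is $c'(1-h\omega/2)$. Since $\omega\ge4\mu$,
$$V_{k+1}\le(1-\mu h_k/2)V_k+5h_k^2\mathcal N .$$
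Lemma 3, with $\tau_k=4/(\mu h_k)$ and $C=80\mathcal N/\mu^2$, gives both claims. ∎

## Appendix B: Scaling of the Earlier Constants

In this appendix, $\epsilon_1,\dots,\epsilon_5,\eta,\nu_1,\rho,A,B$ are the constants of Theorem 1 of Sarkar et al. (2026). Their definitions give
$$\nu_1\le\frac\mu2,\quad\epsilon_1\ge\frac{\beta\lambda_n}{\nu_1},\quad\epsilon_2\le\frac\beta2,\quad\epsilon_3\ge\frac{\epsilon_1}{\lambda_2},\quad\eta\ge\epsilon_4,\quad\alpha\lambda_n\ge2\kappa_fL_f\chi .$$
Hence $\epsilon_3/\epsilon_2\ge4\chi/\mu$ and $\epsilon_5\ge12\kappa_f^2L_f^2\chi^2$.

For every admissible step $h<2\epsilon_2\epsilon_4/(\eta\epsilon_3\epsilon_5)$, their contraction factor and their per-agent residual therefore satisfy
$$1-\rho\le\frac{h\epsilon_2}{2\epsilon_3}\le\frac1{192\,\kappa_f^4\chi^4},\qquad\frac{A\Delta^2+B\sigma^2}n\ge\frac{4\chi h}\mu\big(\sigma^2+\kappa_f^2L_f^2\chi^2d\Delta^2\big).$$

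Theorem 4 with $\omega=10\kappa_fL_f$ improves the order of both quantities. It allows a contraction time of $O(\kappa_f^2\chi)$, and at equal $h$ its residual is smaller by a factor of order $\chi$. The choice $\omega=10\kappa_f^{1/4}L_f$ gives contraction time $O(\kappa_f^{5/4}\chi)$, with $c=2\kappa_f^{3/4}$ in the residual.
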